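\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}

\title{SLATE: Sublinear Regret for Restless Bandits in Every Stationary Latent Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restless bandits describe choices among options that keep evolving whether or not they are chosen. Regret guarantees against the optimal history-dependent policy have relied on finite Markov structure, and Ortner, Ryabko, Auer, and Munos asked whether sublinear regret is possible for general stationary ergodic arms. We show that it is. Our method, SLATE (Strategies Learned by Averaging over The Environment), treats finite strategies as the arms of an environment-averaged bandit. It has sublinear regret in every stationary bandit. It also attains the optimal long-run reward almost surely, even with controlled arm states under a connectivity condition. We then determine when a uniform rate exists for finite observation alphabets. The minimax regret is linear under exponential $\alpha$-mixing, sublinear under any prescribed rate of $\beta$-mixing, and $\Theta(T/\sqrt{\log T})$ under $\psi$-type mixing, with a constant that must grow exponentially in the range of dependence.
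\end{abstract}

\section{Introduction}

In channel selection, recommendation, and pricing, the value of an option changes with conditions that the decision maker neither controls nor fully observes. Restless bandits are a standard model of such problems \cite{whittle}. Since past observations help predict future rewards, the best fixed arm is a weak benchmark. The natural benchmark is the optimal policy, which knows the law of the process but sees only the arms it pulls.

Learning against this benchmark has been studied for finite Markov models. The work in \cite{ortner} obtained $\tilde O(\sqrt T)$ regret for independent Markov arms whose states are seen when pulled. For arms driven by a common hidden chain, the study in \cite{zhou} obtained $\tilde O(T^{2/3})$ under rank and positivity conditions, and \cite{russo} obtained $\tilde O(\sqrt T)$ for partially observed models with a known observation law. Other results weaken the benchmark, to the myopic policy in \cite{barak} and to the best fixed arm for $\varphi$-mixing rewards in \cite{gk}.

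Beyond finite Markov models, optimal decisions can be learned in every stationary ergodic process when the whole process is observed \cite{algoet}. When observations depend on actions, guarantees cover finite-order Markov environments \cite{farias} and countable classes of environments that permit recovery from mistakes \cite{rh}. Running experts on long blocks \cite{dfm,adt}, or guessing their internal states \cite{fkt}, allows competition with a given family of policies.

The general case was posed in the outlook of \cite{ortner}: can regret be sublinear when the arms are only stationary and ergodic? This class is uncountable, and an optimal policy may need unbounded memory. It may also depend on information that is lost after a single exploratory pull. To our knowledge the question has remained open, as has the optimal rate under mixing.

Our starting point is the MARBLE framework of Amiri, Avrachenkov, El Mimouni, and Magn\'usson \cite{marble}. There, a learner never estimates the latent environment and instead learns the indices of the model averaged over its stationary law. Averaging single actions discards predictive information: two arms that slowly exchange roles can have the same average. We introduce SLATE, which averages \emph{finite strategies}, and prove that this loses nothing in the long run. This answers the question of \cite{ortner} and extends to controlled arms. Most of the work concerns how much is lost at a given strategy length. A restart argument bounds that loss under mixing, and explicit instances show that the resulting rate $T/\sqrt{\log T}$ is optimal.

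\section{Preliminaries}

\subsection{The restless bandit with general arms}

Let $\cA$ be a finite set of at least two actions, $\cO$ a standard Borel observation space, and $r:\cA\times\cO\to[0,1]$ a known measurable function. At time $t$ the learner chooses $A_t$, observes $O_t$, and earns $R_t=r(A_t,O_t)$. In a restless bandit, arm $a$ generates a sequence $(Y_t(a))_t$ regardless of the learner's choices, and $O_t=Y_t(A_t)$. The arms may be dependent.

A \emph{policy} chooses each action, possibly at random, from the past actions and observations. A \emph{strategy} is a policy for a fixed finite number of steps. The regret is
\begin{equation}
\Reg_T=V_T-\E\sum_{t=1}^T R_t,\qquad V_T=\sup_\pi\E^\pi\sum_{t=1}^T R_t ,
\end{equation}
where the supremum is over all policies, under the true law.

\subsection{Exponential weights over a menu}\label{sec:exp}

Let $\Pi$ be a finite menu, used for $M$ rounds. Before round $j$, the menu is partitioned into at most $D$ groups, and every item receives a reward $\rho_j(\pi)\in[0,1]$ that is constant on groups. These hidden choices may be random and may depend on earlier rounds. The learner draws $\pi_j$ from a distribution $x_j$, and then sees its reward and its group $G_j$. Starting from the uniform distribution, it updates
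\begin{equation}\label{eq:update}
x_{j+1}(\pi)\propto x_j(\pi)\exp\Bigl(-\eta\,\frac{1-\rho_j(\pi_j)}{x_j(G_j)}\,\mathbf 1\{\pi\in G_j\}\Bigr),
\end{equation}
with $\eta=\sqrt{2\log|\Pi|/(MD)}$. This is the Exp4 algorithm \cite{auer}, with items as experts and groups as actions. Exp4 is usually given the partition in advance, but \eqref{eq:update} uses only $G_j$.

\section{Model and Environment-Averaged Index}

We work in a model that includes both the bandit above and arms with controlled states.

\begin{assumption}[Stationarity]\label{as:stat}
The latent environment $E=(E_t)_{t\in\mathbb Z}$ is a stationary sequence in a standard Borel space. It is not affected by the actions.
\end{assumption}

\begin{definition}[Latent-environment system]
The system has a finite state set $\cS$ and a fixed initial state $s_1$. Given $E$ and the past, the pair $(S_{t+1},O_t)$ has law $p_{E_t}(\cdot\mid S_t,A_t)$. The learner knows only $\cA$, $\cO$, and $r$, and sees only its actions and observations.
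\end{definition}

A bandit is the case $|\cS|=1$, with $E_t=(Y_t(a))_a$. The model of \cite{marble} is the case in which $E$ is a finite Markov chain, $S_t$ lists the arm states, and $\cA$ lists the feasible sets of arms. Let $U_e$ be the transition matrix of the state in environment $e$ under a uniformly random action.

\begin{assumption}[Connectivity]\label{as:conn}
Almost surely, $U_{E_{1-\ell}}\cdots U_{E_0}$ has only positive entries for some $\ell\ge1$.
\end{assumption}

This excludes irreversible mistakes. It holds in every bandit.

\begin{definition}[Averaged index]
For an $n$-step strategy $\pi$, let
\begin{equation}
g_\pi(E)=\min_{s\in\cS}\E^\pi\Bigl[\sum_{t=1}^nR_t\Bigm|E,\,S_1=s\Bigr].
\end{equation}
Its averaged index is $\bar\lambda(\pi)=\E[g_\pi(E)]/n$. The optimal index $\bar\lambda_\star$ is the supremum of $\bar\lambda(\pi)$ over strategies of all lengths.
\end{definition}

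Rates require mixing; see \cite{bradley} for background. Let $F$ range over events determined by $E_{\le0}$, and $G$ over events determined by $E_{>m}$. Define
\begin{align*}
\alpha(m)&=\sup_{F,G}|\P(F\cap G)-\P(F)\P(G)|,\\
\beta(m)&=\E\sup_G|\P(G\mid E_{\le0})-\P(G)|.
\end{align*}

\begin{assumption}[$\psi$-type mixing]\label{as:psi}
For an integer $m\ge1$ and a number $\kappa\ge1$, all such $F,G$ satisfy
\[
\kappa^{-1}\P(F)\P(G)\le\P(F\cap G)\le\kappa\,\P(F)\P(G).
\]
Moreover, all entries of $U_{E_1}\cdots U_{E_m}$ are at least $1/\kappa$ almost surely.
\end{assumption}

The displayed condition holds with $\kappa=2$ and some $m$ for every stationary, irreducible, aperiodic finite chain. With $\kappa=1$ it says that $E$ is \emph{$m$-dependent}. The second condition is automatic for bandits.

\section{Algorithm and Main Results}

Algorithm~\ref{alg} describes one epoch of SLATE. We use it with two schedules.

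\begin{algorithm}[h]
\caption{One epoch of SLATE}\label{alg}
\begin{algorithmic}[1]
\Require block length $n$, number of blocks $M$, menu $\Pi$
\State Let $x_1$ be uniform on $\Pi$.
\For{$j=1,\dots,M$}
\State Draw $\pi_j\sim x_j$ and follow it for $n$ steps.
\State Let $\rho_j(\pi_j)$ be the block reward divided by $n$.
\State Update $x_j$ by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Universal schedule.} Fix increasing finite partitions that generate the Borel sets of $\cO$. Call a strategy \emph{simple} if it reads observations only through one of these partitions and uses rational probabilities. Enumerate the simple strategies as $\pi^1,\pi^2,\dots$, with lengths $n_1,n_2,\dots$. Epoch $i=1,2,\dots$ has $i^2$ blocks of length $i$. Its menu has $i$ items, each forming its own group. Item $l$ first plays a fixed action for a uniform number of steps in $\{0,\dots,n_l-1\}$, and then repeats $\pi^l$ until the block ends.

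\emph{Fixed-horizon schedule.} For finite $\cO$ and $T\ge(|\cA||\cO|)^2$, run one epoch with
\[
n=\Bigl\lfloor\frac{\log T}{2\log(|\cA||\cO|)}\Bigr\rfloor,\qquad M=\lfloor T/n\rfloor .
\]
The menu consists of all deterministic $n$-step strategies, and $D=|\cA|^n$. The group $G_j$ consists of those that would have taken the same actions along the observed block. Leftover steps are played arbitrarily.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:stat} and~\ref{as:conn} hold, and let $E$ be ergodic.

\emph{(a)} Under the universal schedule, almost surely, $\liminf_T T^{-1}\sum_{t\le T}R_t\ge\bar\lambda_\star$.

\emph{(b)} Under every policy, including one designed for the true model, almost surely, $\liminf_T T^{-1}\sum_{t\le T}R_t\le\bar\lambda_\star$.

Without ergodicity, both statements hold with the optimal index of the ergodic component of $E$. In every stationary bandit, the universal schedule has $\Reg_T=o(T)$.
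\end{theorem}

\noindent\textit{Proof sketch.}
The reward of a repeated strategy is bounded below by an ergodic sum, so exponential weights attains every averaged index. Conversely, suppose a policy stays above a reward line forever with positive probability. Restarting it whenever it falls below the line yields finite strategies whose indices approach the slope of that line.

\begin{proof}
We use the following guarantee, restated in the notation of Section~\ref{sec:exp}.

\begin{theorem}[Exp4 {\cite{auer}, \cite[Theorem~4.2]{bcb}}]\label{thm:exp}
For every $\pi\in\Pi$,
\[
\E\sum_{j=1}^M\bigl(\rho_j(\pi)-\rho_j(\pi_j)\bigr)\le\sqrt{2MD\log|\Pi|}.
\]
\end{theorem}

To apply it, imagine that before each block we draw a sample from $p_{E_t}(\cdot\mid s,a)$ for every $(t,s,a)$, together with the coins of every menu item. Each item then has a definite reward from the current state, fixed before the learner's draw.

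\paragraph{Simple strategies suffice}
An $n$-step strategy is specified by its action probabilities $\pi_t(\cdot\mid h)$ after each history $h$. Let $\mu_t$ be the sum of the laws of the history before time $t$, over all initial states and all fixed action sequences of length $t-1$. This finite measure dominates the law of that history under any strategy. Coupling two strategies until their actions first differ gives
\[
\E|g_\pi-g_{\pi'}|\le n\sum_{t=1}^n\int\|\pi_t(\cdot\mid h)-\pi'_t(\cdot\mid h)\|_1\,\mu_t(dh).
\]
Simple rules are dense in $L^1(\mu_t)$ among decision rules. Hence $\bar\lambda_\star=\sup_l\bar\lambda(\pi^l)$.

\paragraph{SLATE attains the index}
Fix $l$. Write $n=n_l$ and $g=g_{\pi^l}$, and let $\theta$ be the time shift. Consider item $l$ on a block $(b,b+i]$ with $i\ge n$. For each $t\in[b,b+i-n]$, exactly one of its $n$ initial delays starts a complete run of $\pi^l$ after time $t$. Given $E$ and the past, its expected block reward is therefore at least
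\[
\frac1n\sum_{t=b}^{b+i-1}g(\theta^tE)-n .
\]
Let $Z_i$ be the reward of epoch $i$, which occupies $(t_{i-1},t_i]$. Let $\mathcal F_{i-1}$ be generated by $E$ and all earlier play. For $i\ge\max(l,n)$, Theorem~\ref{thm:exp} gives
\[
\E[Z_i\mid\mathcal F_{i-1}]\ge\frac1n\sum_{t=t_{i-1}}^{t_i-1}g(\theta^tE)-ni^2-i\sqrt{2i^3\log i}.
\]
The last two terms are $o(i^3)$, while $t_i\sim i^4/4$. Since $0\le Z_i\le i^3$, the martingale $\sum_i i^{-4}(Z_i-\E[Z_i\mid\mathcal F_{i-1}])$ is bounded in $L^2$ and converges. Kronecker's lemma and Birkhoff's theorem now give
\[
\liminf_i\,(Z_1+\dots+Z_i)/t_i\ge\bar\lambda(\pi^l)\quad\text{a.s.}
\]
As $t_i/t_{i-1}\to1$ and there are countably many $l$, part (a) follows.

\paragraph{No policy exceeds the index}
Suppose that under a policy $\pi$ the lower limit exceeds some $\lambda\in[0,1]$ with positive probability. We show that $\bar\lambda_\star\ge\lambda$. For some integer $W$, the event
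\[
B=\Bigl\{\sum_{t\le T}R_t\ge\lambda T-W\ \text{ for all }T\Bigr\}
\]
has positive probability. By Assumption~\ref{as:conn}, there are $\ell$ and $\zeta>0$ such that, with positive probability, both $\P^\pi(B\mid E)$ and all entries of $U_{E_{1-\ell}}\cdots U_{E_0}$ are at least $\zeta$. Call time $t$ \emph{favorable} if $\theta^tE$ has this property.

Define a policy made of consecutive trials. A trial draws $L\ge1$ with $\P(L=j)=2^{-j}$ and plays $L$ uniformly random actions. It then runs $\pi$ afresh, until the reward of this run falls below $\lambda$ times its length minus $W$. Even if cut short, a trial earns at least $\lambda$ times its length minus $(L+W+1)$.

Fix $j\ge\ell$ and condition on $E$. Call $t$ \emph{near} if $[t+\ell,t+j]$ contains a favorable time. A trial begun just after a near time never ends with conditional probability at least $2^{-j}\zeta^2$. Indeed, it suffices that the random play ends at that favorable time, that it ends in state $s_1$, and that $B$ then occurs. Thus at most $2^j/\zeta^2$ trials begin at near times in expectation, from any initial state.

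Truncate this policy after $n$ steps. Since $\E L=2$, the resulting strategy $\pi'$ satisfies
\[
g_{\pi'}(E)\ge\lambda n-(W+3)\bigl(2^j/\zeta^2+\#\{0\le t<n\text{ not near}\}\bigr).
\]
Take expectations and let $n\to\infty$. This gives
\[
\bar\lambda_\star\ge\lambda-(W+3)\,\P(0\text{ is not near}).
\]
By ergodicity, the last probability tends to zero as $j\to\infty$. This proves (b).

\paragraph{Regret}
For a stationary $E$, apply (a) and (b) to each ergodic component. Almost every component satisfies Assumption~\ref{as:conn}. The optimal index $\Lambda$ of the component is measurable, being a countable supremum. In a bandit, the expected reward of a $T$-step strategy in a component is exactly $T$ times its index there. Hence $V_T\le T\,\E\Lambda$. By (a) and Fatou's lemma, SLATE earns at least $T\,\E\Lambda-o(T)$.
\end{proof}

We next give rates. The algorithm does not use $m$, $\kappa$, or the mixing coefficients.

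\begin{theorem}\label{thm:rate}
Let $\cO$ be finite, let Assumption~\ref{as:stat} hold, and use the fixed-horizon schedule.

\emph{(a)} Under Assumption~\ref{as:psi}, with $\Gamma=(m+1)\kappa^3|\cO|^m$,
\[
\Reg_T\le3T\sqrt{\Gamma/n}+3nT^{3/4}\sqrt{\log|\cA|}=O\Bigl(\frac{T}{\sqrt{\log T}}\Bigr).
\]

\emph{(b)} Let $\bar\beta(j)\to0$. Then $\Reg_T=o(T)$ uniformly over all bandits with $\beta\le\bar\beta$. If $\bar\beta$ decays exponentially, the regret is $O(T/\log^cT)$ for some $c>0$ depending on $\bar\beta$ and $|\cO|$.
\end{theorem}

\noindent\textit{Proof sketch.}
Mixing does not make the optimal policy forget, because that policy also observes the intervening steps. We use a different property. From an $\varepsilon$ fraction of times, its reward stays above a nearly optimal line for $n$ steps. By mixing, a suitable history for such a time can be guessed with probability of order $\varepsilon$. A wrong guess is abandoned as soon as it falls below the line, at bounded cost. The loss per block is of order $\varepsilon n+1/\varepsilon$.

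The idea of guessing a policy's internal state appears in \cite{fkt}. The counting step is the covering argument behind the ergodic theorem \cite{kw} and Pliss's lemma.

\begin{proof}
\setcounter{paragraph}{0}
Let $\nu=V_T/T$, and let $\pi$ be a deterministic optimal $T$-step policy, defined on all histories.

\paragraph{Reduction to one block}
Group the menu by the action sequence produced in the block. There are at most $|\cA|^n$ groups, and $\log|\Pi|\le n|\cO|^n\log|\cA|$. A randomized $n$-step strategy is a mixture of menu items. Suppose that one such strategy earns at least $\nu n-\delta n$ in expectation in each block, from the state reached by SLATE. Since $(|\cA||\cO|)^n\le\sqrt T$, Theorem~\ref{thm:exp} gives
\begin{align}
\Reg_T&\le\delta T+n+nT^{3/4}\sqrt{2\log|\cA|}\notag\\
&\le\delta T+3nT^{3/4}\sqrt{\log|\cA|}.\label{eq:red}
\end{align}
It remains to construct this strategy. It may depend on the true model.

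\paragraph{Good times}
Take $\varepsilon>0$ and $m$ with $n+m\le\varepsilon T$, and set $\lambda=\nu-2\varepsilon$. We may assume $\lambda\ge0$, since otherwise $\delta=2\varepsilon$ works. Along a run of $\pi$, call $k\in\{0,\dots,T-n\}$ \emph{good} if
\[
R_{k+1}+\dots+R_{k+j}\ge\lambda j\quad\text{for all }1\le j\le n .
\]
Traverse the horizon from $k=0$. If $k$ is good or exceeds $T-n$, advance one step. Otherwise, advance by some $j$ that violates the inequality. This shows that the total reward is at most $\lambda T+n+\#\{\text{good }k\}$. Taking expectations and discarding $k<m$ yields
\begin{equation}\label{eq:good}
\operatorname*{avg}_{m\le k\le T-n}\P(k\text{ is good})\ge\frac{2\varepsilon T-n-m}{T}\ge\varepsilon .
\end{equation}

\paragraph{Guessing a history}
Since $\pi$ is deterministic, identify a history $H_k$ with its $k$ observations. Let $q(h,s,e)$ be the probability that $\pi$, continued from history $h$ in state $s$ against the environment segment $e$, earns at least $\lambda j$ in its first $j$ steps for every $j\le n$. Then
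\begin{equation}\label{eq:guess}
\P(k\text{ is good})\le\E\max_{o\in\cO^m,\,s}q\bigl(H_{k-m}o,\,s,\,E_{k+1:k+n}\bigr).
\end{equation}
Let $Q_k$ be the right side when the segment is replaced by an independent stationary copy, and let $Q$ be the average of $Q_k$ over $m\le k\le T-n$. The conditional law of $H_{k-m}$ given $E$ depends only on $E_{\le k-m}$. Thus \eqref{eq:good} and \eqref{eq:guess} give $Q\ge\varepsilon/\kappa$ under Assumption~\ref{as:psi}, and $Q\ge\varepsilon-\beta(m)$ in general.

A \emph{run} is defined as follows. Draw $k$ uniformly from $\{m,\dots,T-n\}$ and privately simulate $H_{k-m}$. Append $m$ uniformly random observations. Continue $\pi$ from this fictitious history on the real system, and stop as soon as the reward falls below $\lambda$ times the elapsed time. The run \emph{succeeds} if this does not happen within $n$ steps. Whether or not it succeeds or is cut short, it earns at least $\lambda$ times its length minus one.

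\paragraph{Proof of (a)}
Take $\varepsilon=\sqrt{\Gamma/n}$. The claim is trivial if $\varepsilon\ge1$. Otherwise $m<n$, and $T\ge4^n$ gives $n+m\le\varepsilon T$.

The strategy repeats trials, each consisting of $m$ uniformly random actions followed by a run. For the analysis, let the last trial continue past the block. Condition on everything that happened before a trial. The environment segment met by its run has law at least $1/\kappa$ times the stationary law. Given also the entire environment, the run starts in each state with probability at least $1/\kappa$. Hence the trial succeeds with probability at least
\[
\kappa^{-2}|\cO|^{-m}Q\ge\varepsilon\kappa^{-3}|\cO|^{-m}.
\]
A successful trial outlasts the block, so the expected number of trials is at most the reciprocal of this bound. Each trial falls short of rate $\lambda$ by at most $m+1$ in total. The expected block reward is therefore at least
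\[
\lambda n-\Gamma/\varepsilon=\nu n-3\sqrt{\Gamma n},
\]
and \eqref{eq:red} proves (a).

\paragraph{Proof of (b)}
Fix $\varepsilon\in(0,1)$. Choose $m$ with $\bar\beta(m)\le\varepsilon/2$, put $p=\varepsilon|\cO|^{-m}/2$, and choose $\ell\ge1$ with $\bar\beta(\ell)\le\varepsilon p$. For large $T$ we have $n+m\le\varepsilon T$. A run against a stationary segment then succeeds with probability at least $|\cO|^{-m}Q\ge p$.

Mark every $\ell$th time from the start of the block. A trial now waits for the next marked time $t$, waits $\ell$ further steps, and performs a run. Its shortfall is at most $2\ell$. Let $b_t$ be the total variation distance between the law of $E_{>t+\ell}$ given $E_{\le t}$ and its unconditional law. The trial succeeds with conditional probability at least $p-b_t$.

In expectation, at most $2/p$ trials use marks with $b_t\le p/2$. Also, $\P(b_t>p/2)\le2\varepsilon$ by Markov's inequality. Distinct trials use distinct marks, of which at most $n/\ell+2$ are available. Thus we may take
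\[
\delta=2\varepsilon+\frac{2\ell}{n}\Bigl(\frac2p+2\varepsilon\Bigl(\frac n\ell+2\Bigr)\Bigr)\le6\varepsilon+\frac{12\ell}{pn}.
\]
Letting $T\to\infty$ and then $\varepsilon\to0$ proves the first claim. Under exponential decay we can choose $m,\ell=O(\log(1/\varepsilon))$, so $\ell/p\le\varepsilon^{-C}$ for small $\varepsilon$. Taking $\varepsilon=n^{-1/(C+1)}$ proves the second.
\end{proof}

\section{Lower-Bound Instances}

We now show that the rate in Theorem~\ref{thm:rate}(a) is optimal, that an exponential dependence on $m$ is necessary, and that $\beta$ cannot be replaced by $\alpha$ in Theorem~\ref{thm:rate}(b). In each family below, the finite sets $\cA,\cO$ and the function $r$ do not depend on $T$ or $m$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all large $T$ and every learner, the following stationary ergodic bandits exist.

\emph{(a)} For each integer $3\le m\le3\log_2\log_2T$, an $m$-dependent bandit with four arms and
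\[
\Reg_T\ge\frac{c\,2^{m/6}}{m}\cdot\frac{T}{\sqrt{\log T}} .
\]

\emph{(b)} A $3$-dependent bandit with two independent arms and $\Reg_T\ge cT/\sqrt{\log T}$.

\emph{(c)} A two-armed bandit with $\alpha(j)\le4^{-j}$ for all $j$ and $\Reg_T\ge T/4-C\log T$.
\end{theorem}

\noindent\textit{Proof sketch.}
For (a) and (b), time is cut into segments of length about $\log T$. Each has a key computed from the preceding segment by an unknown function. The optimal policy computes the key, whereas the learner must find it again in each segment. Parity bits erase all dependence across a short gap. Related uses of parities and large hidden chains in prediction lower bounds appear in \cite{sklv}. The testing step is the classical one from \cite{auer}.

\begin{proof}
\setcounter{paragraph}{0}
Put $N=\lceil3\log_2T\rceil$. In each case we bound the regret averaged over a random instance, so some fixed instance attains the bound.

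\paragraph{A register with short-range dependence}
Fix $d\ge1$ and a function $f$ from binary words to $\mathbb F_2^d$. At every time $t\in\mathbb Z$, independently draw a Bernoulli \emph{marker} $z_t$ and fair bits $u_t,v_t,v'_t$. Call these, and any further i.i.d.\ variables used below, the \emph{inputs}. A \emph{segment} extends from a time with $z_t=1$ to just before the next such time.

Let $\sigma$ be the cyclic shift on $\mathbb F_2^d$ and $e_1$ the first basis vector. If $z_t=0$, set $X_t=\sigma X_{t-1}+v_te_1$. If $z_t=1$ and the previous marker is at $b$, set
\[
X_t=f(u_b\cdots u_{t-1})+\sum_{s=b}^{t-1}v'_s\,\sigma^{t-s}e_1 ,
\]
and call this the \emph{key} of the new segment. The process is a shift-equivariant function of i.i.d.\ inputs, so it is stationary and ergodic.

We claim that, for each fixed $f$, the variables $(X_t)_{t\ge2d}$ and the inputs after time $2d$ are jointly independent of the inputs up to time $0$. Condition on the latter and on all markers. Let $b$ be the first positive marker time. In each case below, also condition on all inputs other than the bits named.

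If $b>d$, the bits $v_1,\dots,v_d$ and $v'_1,\dots,v'_d$ make $X_d$ and $X_b$ independent and uniform. If $b\le d$ and there is no marker in $(b,b+d]$, the bits $v_{b+1},\dots,v_{b+d}$ make $X_{b+d}$ uniform. If $b\le d$ and there is such a marker, its key depends only on positive-time inputs. In all three cases, the variables in the claim are functions of these uniform values and the remaining positive-time inputs. This proves the claim.

Now choose $f$ uniformly at random. For $d\le N$, at most $2T$ segments meet $[-d,T]$. Among the words that determine their keys, those of length at least $N$ are all distinct, except with probability at most $2T^22^{-N}\le2/T$. Call a segment \emph{fresh} if they are distinct and its predecessor has length at least $N$. Given all inputs, the key of a fresh segment is uniform and independent of the other keys just counted.

\paragraph{The instance for (a)}
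Take $d=\lfloor m/3\rfloor$, marker probability $1/N$, and $\Delta^2=2^d/(8N)\le1/8$. Add fair signs $y_{t,0},y_{t,1}$ and bits $z'_t$ of mean $1/(d+1)$. Call $t$ a \emph{test} if $z'_t=1$ and $z'_{t-d}=\dots=z'_{t-1}=0$. Distinct tests are at least $d+1$ apart.

Let $c_t$ be the first coordinate of $X_{t-1}$. Using independent noise, draw a sign $w_t$ with mean
\[
\Delta\prod_{s=t-d}^{t-1}y_{s,c_s}
\]
at tests, and with mean zero at other times. An arm consists of a side $a\in\{0,1\}$ and a bet on $w_t$. It reveals $(z_t,z'_t,u_t,v_t,v'_t,y_{t,a},w_t)$ and pays one if the bet is right, and zero otherwise. Let $E_t$ list what all four arms would reveal. By the claim, $E$ is $3d$-dependent, hence $m$-dependent.

Say that a test is \emph{matched} if the sides chosen at the preceding $d$ times are $c_{t-d},\dots,c_{t-1}$. The expected reward is at most $(1+\Delta)/2$ at a matched test. It is $1/2$ at an unmatched test, because the product contains an unseen sign used nowhere else. It is also $1/2$ away from tests. A policy that knows $f$ computes $X_t$ from the second observed marker onward. After an expected $O(N)$ steps, it earns $(1+\Delta)/2$ on average at every test.

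\paragraph{The learner misses many tests}
Reveal all of $z,z',u,v,v'$ to the learner. Consider a fresh segment starting at $b\ge1$, and condition on the earlier observations. Count its tests at times $t\le T$ with $b+d+1\le t<b+N$; let there be $J\le N$ of them. At each counted test, the chosen sides match exactly one value of the key. Let $J_x$ be the number that match $x$.

Let $P_x$ be the law of play in the segment, through its last counted test, when the key is $x$. Let $P_\circ$ be the law when all its signs $w_t$ are fair. Under $P_x$, a sign is biased given the observed past only at a matching counted test, or at the at most one test in $[b,b+d]$. Each such sign contributes at most $-\frac12\log(1-\Delta^2)\le\Delta^2$ to the divergence, so
\[
\mathrm{KL}(P_\circ\|P_x)\le\Delta^2(\E_\circ J_x+1).
\]
Since $\sum_xJ_x=J$, the inequalities of Pinsker and Jensen give
\[
2^{-d}\sum_x\E_xJ_x\le\frac J{2^d}+J\sqrt{\frac{\Delta^2}{2}\Bigl(\frac N{2^d}+1\Bigr)}\le\frac78J .
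\]
Thus at least one eighth of the counted tests are unmatched in expectation.

A time $t\in[N,T]$ is a counted test with probability at least
\[
\frac1{e(d+1)}\cdot\frac{N-d-1}{N}\Bigl(1-\frac1N\Bigr)^{2N}-\frac2T=\Omega(1/d).
\]
The regret is therefore at least $\frac\Delta2\bigl(\Omega(T/d)-O(N)\bigr)$, which proves (a).

\paragraph{Independent arms}
Take $d=1$, marker probability $1/(100N)$, and $\Delta=1/(1000\sqrt N)$. At every time, let $w_t$ have mean $\Delta(-1)^{X_{t-1}}$. Arm 1 pays $(1+w_t)/2$ and reveals $(z,u,v,v',w)$ at both times $t-1$ and $t$. Arm 2 pays $1/2$ and reveals nothing. The arms are independent, and the claim shows that they are $3$-dependent.

A policy that knows $f$ can pull arm 1 at all odd times, and so track $X$. At an even time $t$, it pulls arm 1 exactly when $X_{t-1}=0$. Given the markers, $X_{t-1}$ is a fair bit. This policy therefore earns at least $T/2+\Delta T/8-O(\Delta N)$.

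Reveal all of $z,u,v,v'$ and all past signs to the learner. Its expected reward at time $t$ exceeds $1/2$ by at most $\frac\Delta2\E|\xi_t|$, where $\xi_t$ is the posterior mean of $(-1)^{X_{t-1}}$. The segment containing $t-1$ fails to be fresh with probability at most $1/100+2/T$. If it is fresh and began at $b$, only the at most $t-1-b$ observed signs after $b$ carry information about its key. The conditional mean of $|\xi_t|$ is then the total variation distance between their two possible laws. By Pinsker's inequality, this is at most $\Delta\sqrt{3(t-1-b)/2}$. Since $\E[t-1-b]\le100N$,
\[
\E|\xi_t|\le\frac1{100}+\frac2T+\frac{\sqrt{150}}{1000}\le\frac1{40}
\]
for large $T$. The regret is at least $\Delta T/10$, which proves (b).

\paragraph{Exponential $\alpha$-mixing}
Take a regular graph of fixed degree with $K\in[6T,O(T)]$ vertices, whose random walk has all nontrivial eigenvalues in $[-1/4,1/4]$. A fixed power of a standard expander family has this property \cite{hlw}. Give the vertices independent fair binary labels. Let $X_t$ now be the stationary walk, and let $v_t$ be the index of the edge taken at time $t$. Both arms reveal $v_t$ and the label of $X_{t-1}$, and each arm pays one for one value of that label. For every labeling, $E_t=(X_{t-1},v_t)$ satisfies $\alpha(j)\le4^{-j}$ by the spectral bound.

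A policy that knows the labels keeps all starting vertices consistent with its observations and bets with their majority. Each error at least halves this set, so it makes at most $\log_2K$ errors. At any step up to $T$, the walk revisits a vertex with probability at most $\sum_{j=1}^T(4^{-j}+1/K)\le1/2$. At a new vertex, the learner errs with probability $1/2$. It therefore makes at least $T/4$ errors on average, which proves (c).
\end{proof}

Fix $m\ge3$, $\kappa\ge1$, and the alphabets and reward function of instance (a) or (b). Theorems~\ref{thm:rate} and~\ref{thm:lower} show that the minimax regret under Assumption~\ref{as:psi} is $\Theta(T/\sqrt{\log T})$. Moreover, for large $m$, instance (a) forces average regret $\Omega(1/m)$ at the doubly exponential horizon $T=\lceil2^{2^{m/3}}\rceil$.

\section{Conclusion}

We introduced SLATE, which applies environment averaging to finite strategies. It has sublinear regret against the optimal policy in every stationary restless bandit, answering the question of \cite{ortner}. It is also almost surely optimal in the long run for connected finite systems in a stationary latent environment. For finite alphabets, uniform sublinear regret is possible under $\beta$-mixing and impossible under $\alpha$-mixing, and the optimal rate under $\psi$-type mixing is $T/\sqrt{\log T}$. These guarantees are statistical, and we make no claim about running time. Future work includes the exact power of $\log T$ under exponential $\beta$-mixing and the exact base of the exponential in $m$.

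\begin{thebibliography}{99}
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{ortner} R. Ortner, D. Ryabko, P. Auer, and R. Munos, ``Regret bounds for restless Markov bandits,'' \emph{Theoret. Comput. Sci.}, vol. 558, 2014; arXiv:1209.2693.
\bibitem{zhou} X. Zhou, Y. Xiong, N. Chen, and X. Gao, ``Regime switching bandits,'' in \emph{NeurIPS}, 2021.
\bibitem{russo} A. Russo, A. M. Metelli, and M. Restelli, ``Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models,'' in \emph{AISTATS}, 2025.
\bibitem{barak} O. Barak, T. Gafni, S. Ginzach, and K. Cohen, ``Learning the myopic policy in restless bandits with unknown Markovian dynamics,'' arXiv:2612.03635, 2026.
\bibitem{gk} S. Gr\"unew\"alder and A. Khaleghi, ``Approximations of the restless bandit problem,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
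\bibitem{algoet} P. H. Algoet, ``The strong law of large numbers for sequential decisions under uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{farias} V. F. Farias, C. C. Moallemi, B. Van Roy, and T. Weissman, ``Universal reinforcement learning,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{rh} D. Ryabko and M. Hutter, ``On the possibility of learning in reactive environments with arbitrary dependence,'' \emph{Theoret. Comput. Sci.}, vol. 405, 2008.
\bibitem{dfm} D. P. de Farias and N. Megiddo, ``Combining expert advice in reactive environments,'' \emph{J. ACM}, vol. 53, 2006.
\bibitem{adt} R. Arora, O. Dekel, and A. Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{ICML}, 2012.
\bibitem{fkt} U. Feige, T. Koren, and M. Tennenholtz, ``Chasing ghosts: Competing with stateful policies,'' \emph{SIAM J. Comput.}, vol. 46, 2017.
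\bibitem{marble} M. Amiri, K. Avrachenkov, I. El Mimouni, and S. Magn\'usson, ``MARBLE: Multi-armed restless bandits in latent Markovian environment,'' arXiv:2511.09324, 2025.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, 2002.
\bibitem{bradley} R. C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surveys}, vol. 2, 2005.
\bibitem{bcb} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol. 5, 2012.
\bibitem{kw} Y. Katznelson and B. Weiss, ``A simple proof of some ergodic theorems,'' \emph{Israel J. Math.}, vol. 42, 1982.
\bibitem{sklv} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{STOC}, 2018.
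\bibitem{hlw} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, 2006.
\end{thebibliography}

\end{document}
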